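# Distributed TD-learning without node degrees: sign coupling on switching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributed temporal difference (TD) learning when the communication graph may change in every round and each of $N$ anonymous agents must broadcast before it knows how many neighbors it has. In this setting the known deterministic rules with a constant number of registers take order $N^3$ rounds or more to mix, compared with $N^2$ when degrees are available. We close this gap. Moving a fixed distance toward every neighbor contracts a cut seminorm by an amount that does not depend on the degrees. This gives averaging in $O(N^2\log(1/\epsilon))$ rounds on every sequence of connected graphs. It also gives a TD algorithm that stores one vector per agent, needs no special initialization, and follows centralized TD with step-size $\alpha_k$ to within $O(N^2\alpha_k)$. The analysis covers i.i.d. and Markovian observations, constant and diminishing step-sizes, and random message loss. The factor $N^2$ is optimal among mass-conserving protocols that do not see the current graph, and any such protocol based on Laplacian products pays $N^3$.

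## 1 Introduction

TD-learning (Sutton, 1988) is the standard method for evaluating a policy from samples. For a single agent with linear features, both its convergence (Tsitsiklis and Van Roy, 1997) and its finite-time error (Bhandari et al., 2018; Srikant and Ying, 2019) are well understood.

In a networked multi-agent problem, each agent sees only its own reward, and the agents must evaluate the average reward by talking to their neighbors. Most algorithms mix parameters with a doubly stochastic matrix (Doan et al., 2019; Sun et al., 2020; Wang et al., 2020). Good matrices of this kind are built from node degrees, which a wireless transmitter often does not know. Lim and Lee (2023) therefore proposed a primal-dual algorithm that needs neither such a matrix nor a special initialization. They analyzed it on a fixed graph, motivated it by message loss, and suggested that the analysis carries over to time-varying graphs.

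Time-varying graphs are where unknown degrees matter most, since a degree observed in one round says nothing about the next. Metropolis weights mix in $O(N^2)$ rounds, but each message must contain the sender's current degree. Without it, a linear rule must use weights of order $1/N$ to be safe on dense graphs, and it then takes order $N^3$ rounds on a path (Nedić et al., 2009, 2018).

Our goal is to determine the true cost of not knowing the degrees. The contributions are the following.

1. **A degree-independent analysis of sign dynamics.** We prove that the sign rule averages at rate $1-2/N^2$ on arbitrary connected graph sequences, and tracks inputs with gain $N^2$ (Theorem 3). A variant with no network information takes $O(N^2\log(N/\epsilon))$ rounds (Theorem 4). To our knowledge, these are the first subcubic bounds for deterministic anonymous broadcast rules with a constant number of registers and no degree information.
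2. **Finite-time bounds for distributed TD-learning.** With bidirectional links, the network adds only a term of order $\alpha_k^2$ to the mean-squared error, apart from the decaying effect of initialization. The graphs may be chosen adversarially from the history. Random one-sided message loss adds a term of order $\alpha_k$ (Theorems 7 and 8).
3. **Matching lower bounds.** No mass-conserving protocol that does not see the current graph improves the network dependence by more than a constant. Those of Laplacian type, including the algorithm of Lim and Lee, lose a further factor $N$ (Theorem 9).

**Related Works.** The sign rule itself is not new. It is used for continuous-time average tracking (Chen et al., 2012), and Zhang et al. (2019) studied it in discrete time as an exact penalty method on static and randomly activated graphs. Their subgradient analysis pays for the square of the maximum degree.

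The closest proof techniques come from load balancing. Anshelevich et al. (2008) control the total load of every subset of nodes, as we do. Their bounds, and those of Ghosh et al. (1999), grow with the maximum degree. When only one edge is active per round, the rule is greedy edge orientation, whose discrepancy is $O(N)$ (Ajtai et al., 1998). We show that this order survives when arbitrarily many edges act at once.

Charron-Bost and Lambein-Monette (2020) average without network information in $O(N^4\log(N/\epsilon))$ rounds by learning degree bounds. With a leader and logarithmic memory, the related problem of terminating counting takes $O(N^3\log N)$ rounds (arXiv:2612.31622). Faster methods use more resources:

- Charron-Bost and Lambein-Monette (2018) use randomization, with messages that grow with the accuracy.
- Di Luna and Viglietta (2022) use messages of polynomial size.
- Castronuovo et al. (2026) use short messages and $O(ND)$ rounds, given a bound $D$ on the flooding time, but compute the whole table of input frequencies.

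On directed graphs, distributed TD has been based on column-stochastic weights (Lin et al., 2021; Yang et al., 2026). Liang et al. (2025) avoid out-degrees by using identifiers and $N$ extra coordinates per message. Some such resource is necessary (Hendrickx and Tsitsiklis, 2015), so we keep links symmetric, at least in distribution.

## 2 Preliminaries

### 2.1 Markov decision process

Fix a policy in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Let $P$ be the induced transition matrix and $d$ its stationary distribution. The features satisfy $\phi(s)\in\mathbb R^q$ and $\|\phi(s)\|_2\le1$. We assume that $w:=\lambda_{\min}\big(\sum_s d(s)\phi(s)\phi(s)^\top\big)>0$. For an observed transition $(s_k,s_k')$, put
$$A_k:=\phi(s_k)\big(\gamma\phi(s_k')-\phi(s_k)\big)^\top .$$
Then $\|A_k\|_2\le2$, and each row of $A_k$ has $\ell_1$ norm at most $2\sqrt q$. The stationary mean $A$ of $A_k$ satisfies (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018)
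$$x^\top Ax\le-\mu\|x\|_2^2,\qquad \mu:=(1-\gamma)w\le1. \tag{1}$$

### 2.2 Multi-agent MDP

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, observe the same transition. Agent $i$ alone observes its reward $r_k^i\in[-R_{\max},R_{\max}]$. A bar denotes an average over agents. The benchmark is centralized TD-learning,
$$\hat\theta_{k+1}=\hat\theta_k+\alpha_k\big(A_k\hat\theta_k+\bar r_k\phi(s_k)\big), \tag{2}$$
whose target $\theta_c$ solves the projected Bellman equation for the average reward.

Round $k$ has three steps.

1. The sample is observed, and each agent broadcasts one message.
2. The environment chooses numbers $p_{ij}(k)=p_{ji}(k)\in[0,1]$ for $i\ne j$. They may depend on everything so far and are unknown to the agents.
3. Agent $i$ hears agent $j$ with probability $p_{ij}(k)$, independently over ordered pairs. The set of agents it hears is $\mathcal N_i(k)$.

The $\sigma$-field $\mathcal F_k$ records everything before round $k$. Let $\nu$ be a deterministic upper bound on $\sum_{i\ne j}p_{ij}(k)(1-p_{ij}(k))$. The case $\nu=0$ is an arbitrary sequence of undirected graphs.

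For $S\subset\mathcal V$, write $p(S,S^c)=\sum_{i\in S,j\notin S}p_{ij}$. The *cut density* is
$$\kappa(p):=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{p(S,S^c)}{|S||S^c|}\le1 .$$
Every connected graph has cut density at least $4/N^2$.

## 3 Analysis of sign dynamics

Throughout this section $\nu=0$. Consider the scalar system
$$x_{k+1}^i=x_k^i+u_k^i+\eta_k\sum_{j\in\mathcal N_i(k)}\operatorname{sgn}(x_k^j-x_k^i), \tag{3}$$
where $\eta_k>0$, $\operatorname{sgn}(0)=0$, and the inputs $u_k^i$ are arbitrary. The coupling conserves $\sum_i x_k^i$.

An agent with many neighbors can jump far past all of them, so neither the range nor the variance is monotone. Instead, we use the seminorm
$$\|x\|_C:=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\sum_{i\in S}(x^i-\bar x)}{|S||S^c|}.$$
The ratio for $S$ equals $1/N$ times the difference between the averages of $x$ over $S$ and over $S^c$. With $\operatorname{osc}(x):=\max_ix^i-\min_ix^i$, we thus have
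$$\frac{\max_i|x^i-\bar x|}{N-1}\le\|x\|_C\le\frac{\operatorname{osc}(x)}{N}. \tag{4}$$

The analysis attaches a dual variable to every pair of agents, whether or not the pair is linked. The agents never store these variables.

**Lemma 1.** *Let $z\in\mathbb R^N$ have sum zero and $\|z\|_C\le a$, where $a>0$. There are numbers $t_{ij}=-t_{ji}\in[-a,a]$ with $z^i=\sum_jt_{ij}$ such that $t_{ij}>0$ only if $z^i>z^j$.*

This is essentially a classical fact about score sequences of generalized tournaments (Moon, 1963; Joe, 1988). Appendix A.1 gives a short proof. It yields the inequality on which all our upper bounds rest.

**Lemma 2.** *Let $z$ have sum zero, let $\eta>0$, and let $a\ge\max\{\|z\|_C,2\eta\}$. Let $p_{ij}=p_{ji}\in[0,1]$. Let $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$ satisfy $\sigma_{ij}=1$ whenever $z^i>z^j$. Define $z_+^i=z^i-\eta\sum_{j\ne i}p_{ij}\sigma_{ij}$. Then, for every $S\subset\mathcal V$,*
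$$\sum_{i\in S}z_+^i\le a|S||S^c|-\eta\,p(S,S^c).$$
*In particular, $\|z_+\|_C\le a-\kappa(p)\eta$.*

See Appendix A.2 for the proof. Each link changes only its own dual variable, so overshoots on different links do not add up in this representation. This is why the threshold $2\eta$ contains no degree.

**Theorem 3.** *Suppose every graph has cut density at least $\kappa>0$. Then (3) satisfies*
$$\|x_{k+1}\|_C\le\max\{\|x_k\|_C,2\eta_k\}-\kappa\eta_k+\frac{\operatorname{osc}(u_k)}{N}. \tag{5}$$

1. *If $u_k=0$, $\operatorname{osc}(x_0)\le\Delta$ and $\eta_k=\frac{\Delta}{2N}(1-\kappa/2)^k$, then*
$$\max_i|x_k^i-\bar x_0|\le\Delta(1-\kappa/2)^k .$$
2. *If $\operatorname{osc}(u_k)\le u_{\max}$ and $\eta_k=2u_{\max}/(N\kappa)$, then for all $k\ge\operatorname{osc}(x_0)/u_{\max}$,*
$$\max_i|x_k^i-\bar x_k|\le4u_{\max}/\kappa .$$

Appendix A.3 contains the proof. For arbitrary connected graphs, the two bounds are $\Delta(1-2/N^2)^k$ and $N^2u_{\max}$. The inputs may depend on the states in any way. Applied coordinatewise, the second item therefore bounds the disagreement of any learning rule with bounded updates, including rules with nonlinear function approximation.

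Knowledge of $N$ and connectivity in every round can both be dropped, provided the agents share a round counter.

**Theorem 4.** *Let the initial values lie in $[0,1]$, and fix $b\in\mathbb N$. In stage $j=1,2,\dots$, each agent restarts from its initial value and runs (3) with $u_k=0$. It uses the gains $2^{-1},\dots,2^{-(j+b)}$ for $2^j$ rounds each, and then sets its output to its current state.*

*If every $B$ consecutive graphs have a connected union, then after $O\big(BN^2(b+\log(BN))\big)$ rounds all outputs are, and remain, within $2^{-b}$ of the average.*

The proof is in Appendix A.4. The schedule depends on neither $N$ nor $B$.

Theorem 3 also improves the analysis of the method of Zhang et al. (2019) and extends it to adversarial switching. From here on, $\operatorname{sgn}$ acts coordinatewise on vectors.

**Corollary 5.** *Let $F=\frac1N\sum_iF_i$, where each $F_i$ is convex and $G$-Lipschitz on $\mathbb R^q$. Let all agents start at a common point within distance $D$ of a minimizer. Run (3) on graphs of cut density at least $\kappa$, with $u_k^i\in-\alpha\,\partial F_i(x_k^i)$ and $\eta_k=4\alpha G/(N\kappa)$. For $\alpha=\frac DG\sqrt{\kappa/(50\sqrt q\,T)}$, every agent satisfies*
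$$F\Big(\frac1T\sum_{k<T}x_k^i\Big)-\min F\le\frac{8DGq^{1/4}}{\sqrt{\kappa T}} .$$

This is proved in Appendix A.5. On connected graphs the iteration complexity is quadratic in $N$, as it is with Metropolis weights.

## 4 Distributed TD-learning

Algorithm 1 replaces the two Laplacian terms and the stored dual vector of Lim and Lee (2023) by one sign term.

> **Algorithm 1: Sign-coupled TD-learning**
>
> Choose arbitrary $\theta_0^i\in\mathbb R^q$. In round $k=0,1,\dots$, agent $i$ observes $(s_k,s_k',r_k^i)$, broadcasts $\theta_k^i$, and sets
> $$\delta_k^i=r_k^i+\gamma\phi(s_k')^\top\theta_k^i-\phi(s_k)^\top\theta_k^i,$$
> $$\theta_{k+1}^i=\theta_k^i+\alpha_k\delta_k^i\phi(s_k)+\eta_k\sum_{j\in\mathcal N_i(k)}\operatorname{sgn}(\theta_k^j-\theta_k^i).$$

TD updates grow with the iterates while the coupling is bounded, so Theorem 3 alone does not handle arbitrary initial points. We use as a Lyapunov function the squared distance to the set in which the sign dynamics oscillate.

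Let $X_k\in\mathbb R^{q\times N}$ have columns $\theta_k^i-\hat\theta_k$, with $\hat\theta_0=\bar\theta_0$. Let $\mathcal Z_k$ be the set of $q\times N$ matrices whose rows have sum zero and seminorm at most $2\eta_k$. Write
$$X_k=Z_k+Y_k,$$
where $Z_k$ is the projection of $X_k$ onto $\mathcal Z_k$ in the Frobenius norm $\|\cdot\|$. Let $\Xi_k$ be the matrix of coupling terms minus its mean over the deliveries in round $k$. It vanishes when $\nu=0$.

**Lemma 6.** *Suppose that $\kappa(p(k))\ge\kappa$ and*
$$2(\eta_k-\eta_{k+1})+4\sqrt q\,\alpha_k\eta_k+\frac{2R_{\max}\alpha_k}{N}\le\kappa\eta_k. \tag{6}$$
*Put $\tilde Y_k=(I+\alpha_kA_k)Y_k+\Xi_k$. Then, on every sample path,*
$$\|Y_{k+1}\|^2+\|Y_{k+1}-\tilde Y_k\|^2\le\|\tilde Y_k\|^2 .$$

See Appendix B.1. When $\nu=0$, neither the graph nor the rewards appear in this inequality.

### 4.1 i.i.d. observation case

Here, conditionally on $\mathcal F_k$, we have $s_k\sim d$ and $s_k'\sim P(s_k,\cdot)$.

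**Theorem 7.** *Suppose $\kappa(p(k))\ge\kappa>0$ in every round. Let $\alpha_k$ be constant, or let $\alpha_k=h_1/(k+h_2)$ with $h_1\ge2/\mu$. Assume $0<\alpha_0\le\mu/48$.*

1. *Let $\alpha_0\le\kappa/(10\sqrt q)$ and $\eta_k=4R_{\max}\alpha_k/(N\kappa)$. With $e_0=\frac1N\sum_i\|\theta_0^i-\bar\theta_0\|_2^2$,*
$$\frac1N\sum_i\mathbb E\|\theta_k^i-\hat\theta_k\|_2^2\le3e_0\exp\Big(-\mu\sum_{l<k}\alpha_l\Big)+\frac{128\,qR_{\max}^2}{\kappa^2}\alpha_k^2+\frac{130\,q\nu R_{\max}^2}{\mu N^3\kappa^2}\alpha_k .$$
*If $\nu=0$ and $e_0=0$, then $\max_i\|\theta_k^i-\hat\theta_k\|_\infty\le8R_{\max}\alpha_k/\kappa$ for all $k$, on every sample path.*

2. *Let $\nu=0$, use the diminishing step-size, and take $\eta_k=(k+1)^{-3/4}$. Then*
$$\mathbb E\max_i\|\theta_k^i-\hat\theta_k\|_2^2\le8qN^2(k+1)^{-3/2}+O(k^{-2}).$$
*The implied constant depends on $N$, $\kappa$ and the other problem data, but not on the graph sequence.*

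The proof is in Appendix B.2. Bounds relative to $\theta_c$ follow from the triangle inequality and any bound for (2).

The usual single-agent mean-squared error has order $\alpha_k$. For $\nu=0$, the network term is therefore of lower order, and on connected graphs it is at most $8qR_{\max}^2N^4\alpha_k^2$. In comparison, the fixed-graph bounds of Lim and Lee multiply the leading term by a network factor. On a cycle that factor has order at least $N^4$ for constant step-sizes and $N^8$ for diminishing ones.

In the second item, no parameter depends on the network, yet each agent differs from centralized TD by $o(1/k)$ in mean square. Under one-sided loss, the first item retains the orders $O(\alpha_0)$ and $O(1/k)$. Its last term is bounded independently of $N$ on bounded-degree expanders with a fixed delivery probability.

### 4.2 Markovian observation case

Now $s_k'=s_{k+1}$, the state $s_k$ is $\mathcal F_k$-measurable, and $s_{k+1}\sim P(s_k,\cdot)$ given $\mathcal F_k$. Assume geometric mixing: $d_{\mathrm{TV}}(P^l(s,\cdot),d)\le m\rho^l$ for all $s$ and $l\ge0$, with $\rho<1$. Put $\tau=4m/(1-\rho)$.

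**Theorem 8.** *All conclusions of Theorem 7 hold for Markovian observations, with the same displayed constants, if the condition $\alpha_0\le\mu/48$ is replaced by $\alpha_0\le\mu/(48(1+\tau)^2)$.*

Appendix B.2 proves both theorems together. The graph may depend on the current state, as happens when the state includes the agents' positions.

## 5 Lower bounds

Call a protocol *blind and conservative* if it fixes numbers $f_{ij}(k)=-f_{ji}(k)$ before the graph of round $k$ is chosen, and then updates
$$x_{k+1}^i=x_k^i+u_k^i-\sum_{j\in\mathcal N_i(k)}f_{ij}(k).$$
These numbers may depend on identifiers, on random choices, and on the complete history of all agents. The protocol has *Laplacian type* if $f_{ij}(k)=\psi_k^i-\psi_k^j$ for some vector $\psi_k$.

Algorithm 1 is blind and conservative. Consensus TD with weights $I-\eta L$, where $L$ is the graph Laplacian, has Laplacian type. So does the algorithm of Lim and Lee, with $\psi_k^i=\alpha_k\eta(\theta_k^i+w_k^i)$, where $w_k^i$ is their dual variable.

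**Theorem 9.** *Let $N\ge8$ be even and $\nu=0$. Consider either of the following settings:*

- *(a) any blind conservative protocol, graphs of cut density at least $\kappa\in[4/N^2,1/12]$, and $\beta=4\kappa$;*
- *(b) any protocol of Laplacian type, connected graphs, and $\beta=\pi^2/N^3$.*

*In each setting, an adversary who sees $f(k)$ can enforce the following.*

1. *With $u_k=0$ and a suitable $x_0\in[-1,1]^N$, for all $k$,*
$$\frac1N\sum_i(x_k^i-\bar x_0)^2\ge\tfrac12(1-2\beta)^{2k}.$$
2. *Let $u_k^i=\alpha(r^i-(1-\gamma)x_k^i)$ with $\alpha\in(0,1]$, which is the TD update for one state and $\phi=1$. For suitable rewards with $\theta_c=0$, and every $x_0$,*
$$\limsup_{k\to\infty}\Big(\frac1N\sum_i(x_k^i)^2\Big)^{1/2}\ge\frac{\alpha R_{\max}}{6\beta+3\alpha(1-\gamma)} .$$

Appendix C.1 gives the proof. In setting (a), the averaging time $\kappa^{-1}\log(1/\epsilon)$ of Theorem 3 is optimal up to a constant. The same holds for the root-mean-square error $\alpha R_{\max}/\kappa$ of Theorem 7 with $q=1$ and $\nu=0$. In setting (b), the time is $\Omega(N^3\log(1/\epsilon))$, and the error is $\Omega(N^3\alpha R_{\max})$ for $\alpha\le N^{-3}$. Unlike the quadratic bound of Olshevsky and Tsitsiklis (2011), these bounds allow unlimited memory and discontinuous updates.

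**Remark 10.** For a fixed gain $\eta$, the $O(\alpha)$ error bound of Lim and Lee does not extend to switching graphs. Alternating between a path and a complete graph keeps the limit superior of their error above a positive constant as $\alpha\to0$ (Appendix C.2). The cause is that the dual equilibrium depends on the graph. Donato Ridgley et al. (2023) noted this dependence for related methods.

| Coupling | Network information used | Averaging time |
|---|---|---|
| Metropolis weights | degree before sending | $O(N^2\log(1/\epsilon))$ |
| Weights $I-L/N$ | $N$ | $\Theta(N^3\log(1/\epsilon))$ |
| Learned degree bounds | none | $O(N^4\log(N/\epsilon))$ |
| Sign, Theorem 3 | $N$ | $O(N^2\log(1/\epsilon))$ |
| Sign, Theorem 4 | none | $O(N^2\log(N/\epsilon))$ |
| Any Laplacian type, Theorem 9 | all but the current graph | $\Omega(N^3\log(1/\epsilon))$ |
| Any blind conservative, Theorem 9 | all but the current graph | $\Omega(N^2\log(1/\epsilon))$ |

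*Table 1: Worst-case time on sequences of connected graphs. Theorem 4 takes $\epsilon$ as an input.*

## 6 Conclusion

On switching undirected networks, the worst-case network scaling of Metropolis weights can be attained without degrees, by a rule that stores only the current parameter. Conservative protocols of Laplacian type cannot attain it.

The results have limits. The lower bounds concern blind conservative protocols, and Metropolis weights can be faster on particular graphs. The TD bounds require positive cut density in every round. We have not shown that the factor $q$ or the message-loss term is optimal.

## Appendix A: Sign dynamics

### A.1 Proof of Lemma 1

We use the feasibility theorem of Gale (1957). In an undirected network, a supply vector with sum zero is the divergence of a feasible flow if and only if the supply of each vertex set is at most the capacity of its cut. Apply it to the complete graph with all capacities equal to $a$. This gives an antisymmetric $t$ with $|t_{ij}|\le a$ and $z^i=\sum_jt_{ij}$. Among all such $t$, choose the one minimizing $\sum_{i<j}t_{ij}^2$.

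Let $t_{ij}>0$. We claim that $t_{il}\ge t_{jl}$ for every $l\notin\{i,j\}$. Otherwise $t_{ij}+t_{jl}+t_{li}>0$. Each of these three numbers then exceeds $-a$, because $t_{ij}>0$, $t_{jl}>t_{il}\ge-a$ and $t_{li}>-t_{jl}\ge-a$.

Subtract a small $\epsilon>0$ from all three, preserving antisymmetry. The divergences and the capacity constraints are preserved. The objective changes by $-2\epsilon(t_{ij}+t_{jl}+t_{li})+3\epsilon^2<0$, a contradiction. Hence
$$z^i-z^j=2t_{ij}+\sum_{l\ne i,j}(t_{il}-t_{jl})>0. \qquad\square$$

### A.2 Proof of Lemma 2

Take $t$ from Lemma 1 and put $t_{ij}^+=t_{ij}-\eta p_{ij}\sigma_{ij}$. Then $t^+$ is antisymmetric and $z_+^i=\sum_{j\ne i}t_{ij}^+$. For every ordered pair,
$$t_{ij}^+\le a-\eta p_{ij}.$$
Indeed, if $z^i>z^j$, then $\sigma_{ij}=1$ and $t_{ij}\le a$. If $z^i\le z^j$, then $t_{ij}\le0$, so $t_{ij}^+\le\eta p_{ij}\le a-\eta p_{ij}$, because $a\ge2\eta$.

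By antisymmetry, $\sum_{i\in S}z_+^i=\sum_{i\in S,j\notin S}t_{ij}^+$. Summing the bound over these pairs proves the lemma. $\square$

### A.3 Proof of Theorem 3

Apply Lemma 2 to $z=x_k-\bar x_k\mathbf 1$, with $\sigma_{ij}=\operatorname{sgn}(x_k^i-x_k^j)$. Adding $u_k$ and using (4) gives (5).

For the first item, $\|x_0\|_C\le2\eta_0$. If $\|x_k\|_C\le2\eta_k$, then (5) gives $\|x_{k+1}\|_C\le(2-\kappa)\eta_k=2\eta_{k+1}$. The mean is constant, so (4) proves the claim.

For the second item, write $\eta$ for the constant gain. Then (5) implies $\|x_{k+1}\|_C\le\max\{\|x_k\|_C,2\eta\}-u_{\max}/N$. By induction,
$$\|x_k\|_C\le\max\{2\eta,\ (\operatorname{osc}(x_0)-ku_{\max})/N\}.$$
For $k\ge\operatorname{osc}(x_0)/u_{\max}$, (4) bounds the error by $2N\eta=4u_{\max}/\kappa$. $\square$

### A.4 Proof of Theorem 4

Consider $B$ consecutive rounds starting at time $k$, all with gain $\eta$. Put $a=\max\{\|x_k\|_C,2\eta\}$. By Lemma 2, the seminorm stays at most $a$, whatever the graphs are.

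Fix a nonempty proper subset $S$, and consider the last of these rounds in which an edge crosses its cut. After that round, Lemma 2 gives $\sum_{i\in S}(x^i-\bar x)\le a|S||S^c|-\eta$. This sum does not change in the remaining rounds. Therefore
$$\|x_{k+B}\|_C\le\max\{\|x_k\|_C,2\eta\}-4\eta/N^2 .$$

Suppose $2^j\ge BN^2$. Holding a gain $\eta$ for $2^j$ rounds then takes any state with seminorm at most $4\eta$ to one with seminorm at most $2\eta$. The first condition holds at the start of the stage, and again each time the gain is halved. By (4), the final error is at most $2N\cdot2^{-j-b}\le2^{-b}$.

The first such stage $j$ has $2^j<2BN^2$. It ends within $\sum_{l\le j}(l+b)2^l\le(j+b)2^{j+1}$ rounds. $\square$

### A.5 Proof of Corollary 5

Apply Theorem 3 to each coordinate, with $u_{\max}=2\alpha G$. It gives $\|x_k^i-\bar x_k\|_2\le\epsilon:=8\sqrt q\,\alpha G/\kappa$ for all $k$.

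Let $x^*$ be the minimizer. Each $g\in\partial F_i(x_k^i)$ satisfies $\langle g,\bar x_k-x^*\rangle\ge F_i(\bar x_k)-F_i(x^*)-2G\epsilon$. Since the coupling conserves the mean,
$$\|\bar x_{k+1}-x^*\|_2^2\le\|\bar x_k-x^*\|_2^2-2\alpha\big(F(\bar x_k)-F(x^*)-2G\epsilon\big)+\alpha^2G^2 .$$
Sum over $k<T$, and use $F(x_k^i)\le F(\bar x_k)+G\epsilon$ and convexity. The optimality gap is at most
$$\frac{D^2}{2\alpha T}+\frac{\alpha G^2}{2}+3G\epsilon\le\frac{D^2}{2\alpha T}+\frac{25\sqrt q\,\alpha G^2}{\kappa}=DG\sqrt{\frac{50\sqrt q}{\kappa T}} . \qquad\square$$

## Appendix B: Distributed TD-learning

### B.1 Proof of Lemma 6

The projection onto $\mathcal Z_k$ acts on each row separately. Let $x$ and $z$ be corresponding rows of $X_k$ and $Z_k$. We first show that $z^i>z^j$ implies $x^i>x^j$. If instead $x^i\le x^j$, exchanging $z^i$ and $z^j$ would give a different feasible row that is at least as close to $x$. This contradicts the uniqueness of the projection.

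Thus $\sigma_{ij}=\operatorname{sgn}(x^i-x^j)$ satisfies the hypothesis of Lemma 2 for $z$. These are exactly the signs that Algorithm 1 uses in this coordinate.

Let $C_k$ be the mean of the coupling matrix over the deliveries, and let $r_k=(r_k^i)_i$. Subtracting (2) from the algorithm gives $X_{k+1}=\tilde Y_k+\tilde Z_k$, where
$$\tilde Z_k=(Z_k+C_k)+\alpha_kA_kZ_k+\alpha_k\phi(s_k)(r_k-\bar r_k\mathbf 1)^\top .$$
Every row of each of the three terms has sum zero. The seminorms of these rows are bounded, respectively, by

- $(2-\kappa)\eta_k$, by Lemma 2 with $a=2\eta_k$;
- $4\sqrt q\,\alpha_k\eta_k$, by the $\ell_1$ bound on the rows of $A_k$;
- $2R_{\max}\alpha_k/N$, by (4).

Condition (6) therefore gives $\tilde Z_k\in\mathcal Z_{k+1}$. So $\tilde Y_k$ lies in the closed convex set $X_{k+1}-\mathcal Z_{k+1}$, whose element of least norm is $Y_{k+1}$. Hence $\langle Y_{k+1},\tilde Y_k-Y_{k+1}\rangle\ge0$, which is the claim. $\square$

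### B.2 Proof of Theorems 7 and 8

**Step 1: a corrector for the observations.** We use the Poisson equation technique (Benveniste et al., 1990). In the i.i.d. case, put $U_k=0$ and $\tau=0$. In the Markovian case, put $U_k=U(s_k)$, where
$$U(s)=\sum_{l\ge0}\big(\mathbb E[A_l\mid s_0=s]-A\big).$$
The $l$-th term has operator norm at most $4m\rho^l$. In both cases $U_k$ is $\mathcal F_k$-measurable, and
$$\|U_k\|_2\le\tau,\qquad\mathbb E[A_k+U_{k+1}\mid\mathcal F_k]=A+U_k. \tag{7}$$

Define $V_k=\|Y_k\|^2+2\alpha_k\langle Y_k,U_kY_k\rangle$. The step-size condition implies $2\alpha_k\tau\le1/96$, so
$$\tfrac{95}{96}\|Y_k\|^2\le V_k\le\tfrac{97}{96}\|Y_k\|^2. \tag{8}$$
Both step-size schedules satisfy
$$0\le\alpha_k-\alpha_{k+1}\le\mu\alpha_k^2/2. \tag{9}$$

**Step 2: a one-step inequality.** Suppose (6) holds at time $k$. Write
$$\alpha=\alpha_k,\quad y=\|Y_k\|,\quad\xi=\|\Xi_k\|,\quad e=\|Y_{k+1}-\tilde Y_k\|,\quad g=\|Y_{k+1}-Y_k\| .$$
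Then $g^2\le3(4\alpha^2y^2+\xi^2+e^2)$. By (7) and (9),
$$2\alpha_{k+1}\langle Y_{k+1},U_{k+1}Y_{k+1}\rangle\le2\alpha\langle Y_k,U_{k+1}Y_k\rangle+\alpha^2\tau y^2+2\alpha\tau(2yg+g^2).$$
We have $4\alpha\tau yg\le24\alpha^2\tau^2y^2+g^2/6$ and $2\alpha\tau\le1/6$. The last term is thus at most
$$24\alpha^2\tau^2y^2+g^2/3\le(24\tau^2+4)\alpha^2y^2+\xi^2+e^2 .$$
Lemma 6 gives $\|Y_{k+1}\|^2\le\|\tilde Y_k\|^2-e^2$, which cancels $e^2$. Therefore
$$V_{k+1}\le\|\tilde Y_k\|^2+2\alpha\langle Y_k,U_{k+1}Y_k\rangle+(24\tau^2+\tau+4)\alpha^2y^2+\xi^2 .$$

Given everything before the deliveries of round $k$, the matrix $\Xi_k$ has mean zero. By independence of the deliveries, the conditional mean of $\xi^2$ is at most $q\nu\eta_k^2$. Hence
$$\mathbb E[\|\tilde Y_k\|^2\mid\mathcal F_k]\le y^2+2\alpha\langle Y_k,\mathbb E[A_k\mid\mathcal F_k]Y_k\rangle+4\alpha^2y^2+q\nu\eta_k^2 .$$
Combining these bounds with (1) and (7) yields
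$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-2\mu\alpha y^2+24(1+\tau)^2\alpha^2y^2+2q\nu\eta_k^2 .$$
The step-size condition gives $24(1+\tau)^2\alpha\le\mu/2$. Using (8), we conclude that
$$\mathbb EV_{k+1}\le(1-\mu\alpha_k)\mathbb EV_k+2q\nu\eta_k^2. \tag{10}$$

**Step 3: the first item.** By (9), the left side of (6) divided by $\eta_k$ is at most $\alpha_k+4\sqrt q\,\alpha_k+\kappa/2\le\kappa$. So (10) holds for all $k$.

Put $M=64q\nu R_{\max}^2/(\mu N^2\kappa^2)$, so that $2q\nu\eta_k^2=M\mu\alpha_k^2/2$. By (9),
$$(1-\mu\alpha_k)M\alpha_k+M\mu\alpha_k^2/2\le M\alpha_{k+1}.$$
Induction in (10) now gives
$$\mathbb EV_k\le V_0\exp\Big(-\mu\sum_{l<k}\alpha_l\Big)+M\alpha_k .$$
Since $0\in\mathcal Z_0$, we have $\|Y_0\|^2\le Ne_0$. By (4), every entry of $Z_k$ has absolute value at most $2N\eta_k=8R_{\max}\alpha_k/\kappa$. The stated bound follows from (8) and $\|X_k\|^2\le2\|Y_k\|^2+2\|Z_k\|^2$.

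If $\nu=0$ and $e_0=0$, Lemma 6 gives $Y_k=0$ for all $k$. Then $X_k=Z_k$, which proves the pathwise bound.

**Step 4: the second item.** Here the left side of (6) divided by $\eta_k$ tends to zero, so (6) holds from some deterministic time $k_0$ onward. The rewards, the matrices $A_k$ and the coupling terms are bounded. Thus $V_{k_0}$ has a deterministic bound that does not depend on the graphs.

Since $\nu=0$ and $\mu h_1\ge2$, (10) gives $\mathbb E\|Y_k\|^2=O(k^{-2})$. Finally,
$$\max_i\|\theta_k^i-\hat\theta_k\|_2^2\le2q(2N\eta_k)^2+2\|Y_k\|^2 . \qquad\square$$

## Appendix C: Lower bounds

### C.1 Proof of Theorem 9

For a graph $G$, let $f_G$ be the vector with entries $\sum_{j:\{i,j\}\in G}f_{ij}$. Let $K$ be the complete graph. In each setting we construct a vector $v\in[-1,1]^N$ with sum zero and $\|v\|_2^2\ge N/2$, a random admissible graph $H$, and a number $0<\beta_0\le\beta\le1/3$. They satisfy
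$$\mathbb E\,v^\top f_H=\beta_0\,v^\top f_K\quad\text{for every permitted }f. \tag{11}$$

*Setting (a).* Split the agents into two halves of size $n=N/2$. Let $v$ equal $1$ on one half and $-1$ on the other. Let $H$ consist of a clique on each half and a uniformly random set of $\ell=\lceil3\kappa n^2\rceil$ crossing edges. Only crossing edges contribute to $v^\top f_G$, so (11) holds with $\beta_0=\ell/n^2\le4\kappa$.

To check the cut density of $H$, route one unit between every pair of agents. A pair within one half uses its own edge. A pair in opposite halves splits its unit equally among the $\ell$ crossing edges, reaching their endpoints through the cliques.

A crossing edge then carries $n^2/\ell$. Each vertex meets at most $n$ crossing edges, so a clique edge carries at most $1+2n^2/\ell\le3n^2/\ell$. At least $|S||S^c|$ units cross the cut of any set $S$. Hence $\kappa(H)\ge\ell/(3n^2)\ge\kappa$.

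*Setting (b).* Let $H$ be the path and let $v^i=\cos(\pi(i-\frac12)/N)$. Then $L_Hv=\lambda_2v$ with $\lambda_2=2-2\cos(\pi/N)\le\pi^2/N^2$, and $L_Kv=Nv$. Since $f_G=L_G\psi$, (11) holds with $\beta_0=\lambda_2/N$.

In both settings, put $c_k=v^\top x_k/\|v\|_2^2$. By the Cauchy–Schwarz inequality, $\frac1N\|x_k\|_2^2\ge c_k^2/2$. Once $f(k)$ is fixed, let $c(G)$ be the value that $c_{k+1}$ would take under the graph $G$. By (11),
$$\mathbb E\,c(H)-\beta_0\,c(K)=(1-\beta_0)\Big(c_k+\frac{v^\top u_k}{\|v\|_2^2}\Big). \tag{12}$$

For the first item, take $x_0=v$, so that $\bar x_0=0$ and $c_0=1$. By (12), either $K$ or some realization of $H$ gives
$$|c_{k+1}|\ge\frac{1-\beta_0}{1+\beta_0}|c_k|\ge(1-2\beta)|c_k| .$$
The adversary chooses that graph.

For the second item, take $r=R_{\max}v$, and put
$$\zeta=\alpha(1-\gamma),\qquad M=\frac{(1-\beta_0)\alpha R_{\max}}{2\beta_0+\zeta}.$$
The adversary plays $K$ whenever $|c(K)|\ge M$. Otherwise it plays a realization of $H$ that maximizes $c(H)$, and (12) gives
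$$c_{k+1}\ge(1-\beta_0)(1-\zeta)c_k+(1-\beta_0)\alpha R_{\max}-\beta_0M=(1-\beta_0)(1-\zeta)c_k+(\beta_0+\zeta)M .$$
If $K$ is played infinitely often, then $\limsup|c_k|\ge M$. If not, this recursion eventually holds in every round, and
$$\liminf c_k\ge\frac{(\beta_0+\zeta)M}{\beta_0+\zeta-\beta_0\zeta}\ge M .$$
In either case, the limit superior of the error is at least $M/\sqrt2\ge\alpha R_{\max}/(6\beta+3\zeta)$. $\square$

### C.2 Proof of Remark 10

Use the one-state instance from setting (b), with zero initial values. The primal and dual iterates of Lim and Lee remain multiples $c_kv$ and $\omega_kv$ of $v$. With $\lambda=\lambda_2$ on the path and $\lambda=N$ on $K$,
$$c_{k+1}=c_k+\alpha\big(R_{\max}-(1-\gamma)c_k-\eta\lambda(c_k+\omega_k)\big),\qquad\omega_{k+1}=\omega_k+\alpha\eta\lambda c_k .$$
This is the Euler scheme of a planar affine ODE. Its matrix has negative trace and positive determinant, and its equilibrium is $(0,R_{\max}/(\eta\lambda))$. For small $\alpha$, holding the path therefore brings the iterate arbitrarily close to $(0,R_{\max}/(\eta\lambda_2))$.

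The ODE for $K$, started at that point, has $\dot c=R_{\max}(1-N/\lambda_2)\ne0$. So $|c(t_*)|=2c_*$ for some $t_*,c_*>0$ that do not depend on $\alpha$. By convergence of the Euler scheme on $[0,t_*]$, playing $K$ for $\lfloor t_*/\alpha\rfloor$ rounds gives $|c_k|\ge c_*$ for all sufficiently small $\alpha$. Repeating the two phases yields $\limsup_k|c_k|\ge c_*$, although $\theta_c=0$. $\square$
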